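# The Price of Coefficient Stability with Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Applied researchers estimate a treatment effect under many choices of controls and take comfort when the estimates agree. We ask how much agreement any estimator can deliver in a randomized experiment, if it must stay accurate for each specification when the data are confounded. We work in a Gaussian linear model with comparable group sizes, $k\to\infty$ well-conditioned controls and $k/n$ bounded below one. Our criterion is the worst-case expected range of the estimates over all subsets of controls, in units of $n^{-1/2}$. Among root-$n$ estimators that use only the included controls, the smallest range has order $\sqrt{k/\log k}$. If omitted controls may also be consulted, it has order $(k\log k)^{1/4}$. Truncated versions of least squares attain both orders at no first-order cost in mean squared error. For uncorrelated controls and $k/n\to0$, we find the exact constants. In that case, least squares and the approximate minimax weights of Qiu (2022) have range at least of order $\sqrt k$. Yet on a random list of $M\to\infty$ specifications with $\log M=o(k/\log k)$, no root-$n$ estimator using only the included controls is asymptotically more stable than least squares.

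## 1 Introduction

A regression table usually reports one coefficient under several sets of controls, and readers treat movement across columns as a warning of omitted variable bias (Oster, 2019). Some movement occurs even under perfect randomization, because every control is slightly imbalanced by chance. How much of it is the fault of the estimator?

Qiu (2022) makes this question concrete. He asks for an estimator that changes little across subsets of controls in a good natural experiment, and that still removes bias when there is bias to remove. He proposes weights that minimize a worst-case mean squared error (MSE), and finds them more stable than ordinary least squares (OLS) in an application. His theory treats one specification at a time. It does not say whether minimax accuracy produces stability, or whether the two goals are compatible.

We treat the two goals as one decision problem. Each subset $S$ of $k$ controls defines an average regression functional $\theta_S$, the treatment effect adjusted for $S$. A procedure is a family $\{\hat\theta_S\}$ of estimators. Its error is its worst-case root MSE, with confounding allowed. Its instability is the worst-case expectation of $\max_S\hat\theta_S-\min_S\hat\theta_S$ under randomization, when all the $\theta_S$ coincide. We call a family ***local*** if $\hat\theta_S$ uses only the controls in $S$. OLS, ridge, balancing weights and debiased lasso are all local when applied in the usual way.

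We solve the problem in a Gaussian linear model with comparable group sizes $n_0,n_1$. Let $s^2=1/n_0+1/n_1$, and let $b^2$ bound the outcome variance explained by the controls. Table 1 gives the answer for uncorrelated controls with $k\to\infty$ and $k/n\to0$. The orders in its last two rows also hold for all well-conditioned correlations and all $k/n$ bounded below one.

**Table 1: Asymptotic instability over all subsets of controls, in units of $bs$**

| Family | Instability |
|---|---|
| OLS | $\sqrt{2k/\pi}$ |
| Approximate minimax weights | at least $\sqrt{2k/\pi}$ |
| Best root-$n$ local family | $\frac{\sqrt2}{e}\sqrt{k/\log k}$ |
| Best root-$n$ unrestricted family | $(2k\log k)^{1/4}$ |

In the setting of Table 1, minimax weighting therefore buys no worst-case stability. A nonlinear local estimator gains a factor of order $\sqrt{\log k}$ for free. After that, each unit of root MSE given up removes two units of range, and no more. Most of the remaining instability comes from ignoring the omitted controls.

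Our work connects two lines of research. The first fixes the estimator and studies its variation across specifications. It includes extreme bounds (Chamberlain and Leamer, 1976; Leamer, 1983), specification curves (Simonsohn et al., 2020), hacking intervals (Coker et al., 2021), simultaneous inference (Berk et al., 2013), and the analyses of Pham (2016) and Tsao et al. (2024). Lu and Ding (2025) reduce the variation by changing the experimental design, and Spiess (2018) studies restrictions on estimators that align a researcher's incentives. We keep the design and minimize the range over all estimators. To our knowledge, no lower bound for this problem was available.

The second line optimizes over estimators of a single target. It includes minimax linear estimation (Donoho, 1994; Armstrong and Kolesár, 2018) and trade-offs between risk at a favored submodel and risk elsewhere (Efron and Morris, 1971; Bickel, 1984; Brown and Low, 1996; Armstrong et al., 2025). Chakraborty et al. (2026) trade accuracy against stability under changes to an observation. Our loss instead couples the estimators of $2^k$ targets.

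Several of our tools are borrowed. The fact that selective reporting can shift a Gaussian sample undetectably, by an amount of order $(\log k)^{-1/2}$, underlies the realisable contamination bounds of Ma et al. (2024). We apply it to columns instead of observations. The extra difficulties are that the discarded columns still enter the outcome, and that the upper bound must hold for all subsets at once. The scale $k^{1/4}$ comes from confidence balls and signal detection (Li, 1989; Ingster and Suslina, 2003). For short lists of specifications we use soft covering (Wyner, 1975; Cuff, 2013).

Section 2 gives the motivation and Section 3 the framework. Section 4 presents the estimators and a finite-sample bound. Section 5 contains the asymptotic results. All proofs are in the Appendix.

## 2 Motivating example: Choosing controls in a natural experiment

Ferraz and Finan (2011) estimate the effect of reelection incentives on corruption from 476 municipalities, with up to 67 conditioning terms. Across six specifications, the OLS estimate moves from $-0.0188$ to $-0.0275$. The estimates of Qiu (2022) stay between $-0.0162$ and $-0.0187$. Could any method guarantee such agreement over all the specifications that might have been reported?

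An informal calculation shows the obstacle. Suppose treatment is randomized and the controls are independent, each with coefficient $b/\sqrt k$. Their standardized imbalances $Z_j$ are standard normal. Including the set $S$ moves OLS by about $-sb\sum_{j\in S}Z_j/\sqrt k$. Selecting on the sign of $Z_j$ therefore produces a range of about $sb\sqrt{2k/\pi}$.

That selection is easy to recognize, since all retained imbalances have the same sign. But suppose control $j$ is retained with probability about $fe^{mZ_j}$. The retained imbalances then look like $N(m,1)$ draws, as they would under real confounding, and an accurate local estimator has to adjust for them. The adjustment is $sbfm\sqrt k$.

The largest $Z_j$ is near $\sqrt{2\log k}$, so the retention probabilities stay below one if $m\le\log(1/f)/\sqrt{2\log k}$. The product $f\log(1/f)$ is largest at $f=1/e$. This is the source of the third row of Table 1.

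## 3 General framework and related examples

### 3.1 Setup

We observe $\{(Y_i,T_i,X_i)\}_{i=1}^n$ with $X_i\in\mathbb R^k$ and $T_i\in\{0,1\}$, and condition on the treatments throughout. Write $\tilde T_i:=T_i-n_1/n$ and $[k]:=\{1,\dots,k\}$.

**Assumption G.** *We have $n_0,n_1\ge1$, $k\le n-4$, and*

$$X_i=a_X+\delta\tilde T_i+V_i,\qquad Y_i=a_Y+\tau\tilde T_i+X_i'\beta+\varepsilon_i, \tag{3.1}$$

*where all $V_i\sim N(0,\Sigma)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are independent. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$. The constants $\sigma>0$, $b>0$ and $\kappa\ge1$ are fixed.*

For given $\Sigma$ and $\sigma$, let $\mathcal P$ be the set of these laws with $\beta'\Sigma\beta\le b^2$ and $\|\delta\|\le1$. The first bound plays the role of the coefficient ball in Qiu (2022), and the second is an overlap condition. The randomized experiments form the subset $\mathcal P_0$ on which $\delta=0$. Our lower bounds allow estimators to know $(\Sigma,\sigma,b)$. The estimators we construct use none of them.

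For $S\subseteq[k]$, let $\beta(S):=\Sigma_{SS}^{-1}(\Sigma\beta)_S$, padded with zeros outside $S$. The regression $\gamma_S(x,t):=\mathbb E[Y\mid X_S=x,T=t]$ is linear, and specification $S$ has the target

$$\theta_S:=\mathbb E[\gamma_S(X_S,1)-\gamma_S(X_S,0)]=\tau+\delta'\{\beta-\beta(S)\}. \tag{3.2}$$

On $\mathcal P_0$, every $\theta_S$ equals $\tau$. For a possibly randomized family $\hat\theta=\{\hat\theta_S\}$, define

$$R(\hat\theta):=\frac1s\max_S\sup_{P\in\mathcal P}\{\mathbb E_P(\hat\theta_S-\theta_S)^2\}^{1/2},\qquad
\Delta(\hat\theta):=\frac1s\sup_{P\in\mathcal P_0}\mathbb E_P\Big[\max_S\hat\theta_S-\min_S\hat\theta_S\Big].$$

We write $R_{\mathcal M}$ and $\Delta_{\mathcal M}$ when $S$ is restricted to a list $\mathcal M$. A family is ***root-$n$*** if $R=O(1)$. It is ***local*** if each $\hat\theta_S$ depends on the data only through $\{(Y_i,T_i,X_{i,S})\}_{i=1}^n$. A local estimator may know $k$ and $S$.

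Apply to each data column an orthogonal transformation whose first two rows are $\mathbf 1'/\sqrt n$ and $s\tilde T'$. The data split into three independent blocks:

1. the grand means;
2. the contrasts $Z:=(\bar X_1-\bar X_0)/s$ and $D:=(\bar Y_1-\bar Y_0)/s$, where subscripts denote treatment groups;
3. a matrix $\mathbf W$ of $\nu:=n-2$ independent copies of $(V_i',V_i'\beta+\varepsilon_i)$.

Only the law of the second block involves $(\delta,\tau)$:

$$Z\sim N(\mu,\Sigma),\quad\mu:=\delta/s,\qquad D=\tau/s+\beta'Z+\sigma\zeta, \tag{3.3}$$

where $\zeta\sim N(0,1)$ is independent of $Z$. The pooled within-group covariances $\hat\Sigma$ and $\hat\Sigma_{XY}$, with divisor $\nu$, are functions of $\mathbf W$.

### 3.2 Examples

**Example 3.1. Least squares**

Let $\hat\beta(S):=\hat\Sigma_{SS}^{-1}\hat\Sigma_{SY}$, again padded with zeros. The OLS coefficient on $T$ is

$$\hat\theta^{LS}_S=s(D-A_S),\qquad A_S:=\hat\beta(S)'Z.$$

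It is unbiased for $\theta_S$. By the formula for the mean of an inverse Wishart matrix, its variance is

$$s^2\sigma_S^2\Big\{1+\frac{|S|+\mu_S'\Sigma_{SS}^{-1}\mu_S}{n-|S|-3}\Big\},$$

where $\sigma_S^2\le\sigma^2+b^2$ is the residual variance. So OLS is root-$n$ when $k/n$ is bounded below one.

**Example 3.2. Balancing plug-in estimators**

A balancing plug-in (BP) family has the form $\hat\theta_S=\sum_iw_{S,i}Y_i$, with weights computed from the treatments and the controls in $S$. For the basis $p_{S,i}:=(1,\tilde T_i,X_{i,S}')'$, its worst-case conditional bias is

$$B_S:=\sup_{\|v\|\le b}\Big|\sum_iw_{S,i}\,p_{S,i}'v-v_2\Big|,$$

where $v_2$ is the coefficient on $\tilde T_i$. The approximate minimax weights of Qiu (2022, Section 4), for this basis, minimize $B_S^2+\sigma^2\sum_iw_{S,i}^2$ over weights linear in $p_{S,i}$.

## 4 The estimators

### 4.1 Instability of approximate minimax weights

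Small worst-case bias forces a weighting estimator to be unstable, at every sample size.

**Proposition 4.1.** *Suppose Assumption G holds with $\Sigma=I$. For a BP family with square-integrable weights, let $\bar B:=\max_S\mathbb E[B_S]/s$, evaluated at $a_X=\delta=0$. There is a $P\in\mathcal P_0$ with $a_X=0$ and $a_Y=\tau=0$ such that*

$$\frac1s\,\mathbb E_P\Big[\max_S\hat\theta_S-\min_S\hat\theta_S\Big]\ \ge\ b\sqrt{2k/\pi}-2\bar B\,(1+2s^2k/\pi)^{1/2}.$$

*For OLS, $\bar B=0$. For the approximate minimax weights, $\bar B^2\le\sigma^2\{1+k/(n-k-3)\}$.*

Under this $P$, every regression $\gamma_S$ lies in the ball for which the minimax weights are designed.

### 4.2 A truncated local estimator

Real confounding pushes extra balance statistics into the far tails. Dropping controls can only remove statistics from those tails. We therefore use tail sums to bound the adjustment that the data can justify, and truncate $A_S$ at that bound.

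Let $\hat\varsigma_j:=\hat\Sigma_{jj}^{1/2}$, and define

$$z_j:=Z_j/\hat\varsigma_j,\qquad c_j:=\hat\Sigma_{jY}/\hat\varsigma_j,\qquad \hat g_j(S):=\hat\varsigma_j\hat\beta_j(S).$$

Here $z_j$ is the $t$-statistic from a balance table, and $A_S=\hat g(S)'z$. Fix $\eta\in(0,1)$. With $\bar\Phi$ the standard normal upper tail, set

$$t:=\sqrt{2(1-\eta)\log k},\quad \bar p:=\bar\Phi(t),\quad \bar c:=k^{-1/2}\log k,\quad J:=\{j:|c_j|\le\bar c\}.$$

The tail sums are

$$F_S:=\Big\{\sum_{j\in S}(|z_j|-t)_+^2\Big\}^{1/2},\qquad
F_S^\pm:=\Big\{\sum_{j\in S\cap J}|c_j|\,(\pm\,\mathrm{sgn}(c_j)z_j-t)_+^2\Big\}^{1/2}.$$

From them, form

$$\rho_S:=\frac{F_S+\log k}{\sqrt{\bar p}},\qquad u_S^\pm:=\frac{(1+\eta)t}{2e\bar p}\big(F_S^\pm+\sqrt{\bar c}\,\log k\big)^2,$$

$$U_S^\pm:=u_S^\pm+\sum_{j\in S\setminus J}|c_jz_j|+\|\hat g(S)-c_S\|\,\rho_S+k^{1/4}. \tag{4.1}$$

The term $u_S^\pm$ determines the sharp constant. The other three allow for unusually important controls, for correlation among controls, and for sampling noise.

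Let $\tilde A_S$ be the point of $[-U_S^-,U_S^+]$ nearest to $A_S$. For an error allowance $r\ge0$, our local estimator is

$$\hat\theta_S^{TR}:=s\big\{D-\mathrm{sgn}(\tilde A_S)(|\tilde A_S|-r)_+\big\}. \tag{4.2}$$

### 4.3 Debiased extreme bounds

Let $\hat\beta:=\hat\beta([k])$, $\hat b^2:=\hat\beta'\hat\Sigma\hat\beta$, and let $H:=Z'\hat\Sigma^{-1}Z$ be Hotelling's balance statistic. The ellipsoid of Chamberlain and Leamer (1976) places every OLS estimate within $\frac12s\hat b\sqrt H$ of the midpoint between the short and long regressions. Under randomization, $H$ is all noise, and we subtract a lower confidence bound for that noise.

For $1\le r<k^{1/4}$, put $x:=(1+\eta)\log(\sqrt k/r^2)$, $\nu':=\nu-k+1$, and

$$\underline H:=\frac{\nu k}{\nu'}\Big(1-2\sqrt{x/k}-3\sqrt{x/\nu'}\Big),\qquad \hat\rho:=(H-\underline H)_+^{1/2}+k^{1/8}.$$

Define $\hat\theta_S^{EB}$ as the point nearest to $\hat\theta_S^{LS}$ in the interval

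$$\tfrac12\big(\hat\theta^{LS}_\emptyset+\hat\theta^{LS}_{[k]}\big)\pm\tfrac12s\hat b\hat\rho. \tag{4.3}$$

This family is not local.

## 5 Asymptotic results

All limits are taken as $n\to\infty$. We write $x_n\lesssim y_n$ for $x_n=O(y_n)$. Assumption N below suffices for rates, and Assumption U is added for matching constants.

**Assumption N.** *$k\to\infty$, $\min(n_0,n_1)\ge c_0n$ and $k\le(1-c_0)n$, for a fixed $c_0>0$.*

**Assumption U.** *$\kappa=1$, so that $\Sigma=I$, and $k/n\to0$.*

We first record the behavior of OLS.

**Proposition 5.1.** *Suppose Assumptions G and N hold and $k/n\to0$.*

*(i) For every list $\mathcal M$ of at most $M\ge2$ specifications, chosen independently of the data, $\Delta_{\mathcal M}(\hat\theta^{LS})\le(b+o(1))\sqrt{2\log M}$.*

*(ii) Under Assumption U, $\Delta(\hat\theta^{LS})=(b+o(1))\sqrt{2k/\pi}$.*

### 5.1 The frontier for local families

Define

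$$L_k:=\frac be\sqrt{\frac{k}{2\log k}}.$$

**Theorem 5.1.** *Suppose Assumptions G and N hold. Then, uniformly over local families,*

$$\Delta(\hat\theta)+2R(\hat\theta)\ \ge\ (2-o(1))\,\kappa^{-2}L_k.$$

**Theorem 5.2.** *Suppose Assumptions G and N hold, and fix $\eta\in(0,1)$.*

*(i) For $r=0$, we have $\max_S\sup_{P\in\mathcal P}\mathbb E_P(\hat\theta_S^{TR}-\hat\theta_S^{LS})^2=o(s^2)$ and $\Delta(\hat\theta^{TR})\lesssim L_k$.*

*(ii) If Assumption U also holds, then for every sequence $r\ge0$,*

$$R(\hat\theta^{TR})\le R(\hat\theta^{LS})+r+o(1),\qquad
\Delta(\hat\theta^{TR})\le2\Big(\frac{1+\eta}{\sqrt{1-\eta}}L_k-r\Big)_++o(L_k).$$

Now let $\eta\to0$ slowly. Under Assumption U, the two theorems identify the limiting frontier of $(R/L_k,\Delta/L_k)$ as the segment from $(0,2)$ to $(1,0)$. Its endpoint $(0,2)$ is reached by a family that is asymptotically equivalent to OLS in each prespecified $S$.

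**Remark 5.1.** Theorem 5.1 is not driven by rare events. If $R=o(L_k)$, its proof gives one randomized experiment in which the range exceeds $(2-o(1))\kappa^{-2}sL_k$ with probability approaching one.

**Remark 5.2.** When $\Sigma=I$, the proof has a direct interpretation. Start from a randomized experiment with no treatment effect, and retain about a fraction $1/e$ of the controls by the rule in Lemma B.1. The retained data are then within $o(1)$, in total variation, of an honest observational study. In that study the retained controls remove all confounding, and the causal effect has magnitude $(1+o_p(1))sL_k$. No test that sees only the retained data can asymptotically tell the two apart.

### 5.2 Shorter lists of specifications

Researchers who cannot run every specification often sample them. Unless the sample is nearly exponentially large, the advantage over OLS disappears.

**Theorem 5.3.** *Suppose Assumptions G and N hold, $M\to\infty$ and $\log M=o(k/\log k)$. Let $\mathcal M$ consist of $M$ independent uniform draws from the subsets of $[k]$. With probability approaching one over $\mathcal M$, every local family, including those tailored to $\mathcal M$, satisfies*

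$$\Delta_{\mathcal M}(\hat\theta)+2R_{\mathcal M}(\hat\theta)\ \ge\ (1-o(1))\,\kappa^{-2}b\sqrt{2\log M}.$$

Under Assumption U, this matches Proposition 5.1(i). On such a list, OLS is asymptotically a most stable root-$n$ local family, including the constant.

### 5.3 Using the omitted controls

Define $K_k(r):=b\{2k\log(k/r^4)\}^{1/4}$.

**Theorem 5.4.** *Suppose Assumptions G and N hold, and let $1\le r=o(k^{1/4})$.*

*(i) Every family with $R(\hat\theta)\lesssim r$, local or not, satisfies $\Delta(\hat\theta)\ge(1-o(1))\kappa^{-2}K_k(r)$.*

*(ii) For fixed $\eta\in(0,1)$, we have $\max_S\sup_{P\in\mathcal P}\mathbb E_P(\hat\theta^{EB}_S-\hat\theta^{LS}_S)^2=o(r^2s^2)$ and $\Delta(\hat\theta^{EB})\lesssim K_k(r)$. If $k/n\to0$, then $\Delta(\hat\theta^{EB})\le\{(1+\eta)^{1/4}+o(1)\}K_k(r)$.*

Taking $r=1$ and letting $\eta\to0$ slowly gives the last row of Table 1. In particular, no family has both $R=O(1)$ and $\Delta=O(1)$.

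**Remark 5.3.** Suppose $k$ is proportional to $n$, and measure instability in outcome units, as $s\Delta$. For uncorrelated controls, the instability of OLS and of the minimax weights does not tend to zero. For any $\Sigma$ allowed by Assumption G, the best order is $(\log n)^{-1/2}$ among root-$n$ local families and $(\log n/n)^{1/4}$ among all root-$n$ families.

**Remark 5.4.** The lower bounds carry over to any model containing $\mathcal P$, such as one with heterogeneous effects or non-Gaussian errors. The upper bounds are proved only under Assumption G. The results of this section are worst-case and asymptotic, and the tuning in Section 4 is chosen for the proofs. For instance, the last expression in Table 1 falls below the one above it only when $k$ exceeds about $3\times10^4$. Nothing here contradicts the stability that Qiu (2022) observes across six specifications in one dataset.

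## Appendix

### Notations

For $v\in\mathbb R^k$, we identify $v_S$ with its zero-padded version, and write $\|v\|_A:=(v'Av)^{1/2}$. Total variation distance is denoted by $\mathrm{TV}$. A random variable is *tame* if each of its absolute moments is $O(1)$. An event is *negligible* if its probability is $O(k^{-l})$ for every $l$. Both notions are uniform in $P\in\mathcal P$ and in $S$. Sums and products of tame variables are tame.

The asymptotic lower bounds use

$$\beta^*:=b\,\Sigma^{-1}\mathbf 1/(\mathbf 1'\Sigma^{-1}\mathbf 1)^{1/2}.$$

It satisfies $\|\beta^*\|_\Sigma=b$, $\|\beta^*\|^2\le\kappa b^2$, and

$$\mathbf 1'\beta^*(S)=\frac{b\,\mathbf 1_S'\Sigma_{SS}^{-1}\mathbf 1_S}{(\mathbf 1'\Sigma^{-1}\mathbf 1)^{1/2}}\ge\frac{b|S|}{\kappa^{3/2}\sqrt k}. \tag{A.1}$$

Let $P^*\in\mathcal P_0$ have $\beta=\beta^*$ and $a_X,a_Y,\tau$ all zero. Under $P^*$, we realize

$$Z=\kappa^{-1/2}\xi+\xi^\circ,\qquad \xi\sim N(0,I),\quad\xi^\circ\sim N(0,\Sigma-I/\kappa), \tag{A.2}$$

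with $\xi$, $\xi^\circ$, $\zeta$ and the other two data blocks independent.

## A Proofs of main results

### Proof of Proposition 4.1

Set $a_X,a_Y,\tau,\delta$ to zero. Draw $\beta=b\omega/\sqrt k$, with $\omega$ uniform on $\{\pm1\}^k$ and independent of $(V,\varepsilon)$. The set $\mathbf S:=\{j:\omega_jZ_j<0\}$ is uniform and independent of $X$. Moreover, $\beta_j=-b\,\mathrm{sgn}(Z_j)/\sqrt k$ on $\mathbf S$, and $\beta_j=b\,\mathrm{sgn}(Z_j)/\sqrt k$ off $\mathbf S$.

The columns of $X$ are independent, and $\mathbb E[\mathrm{sgn}(Z_j)X_{ij}]=s\tilde T_i\sqrt{2/\pi}$. Hence

$$\mathbb E[Y_i\mid\mathbf S,X_{\mathbf S}]=X_{i,\mathbf S}'\beta_{\mathbf S}+g\tilde T_i,\qquad g:=sb\,|\mathbf S^c|\sqrt{2/(\pi k)}.$$

This is linear in $p_{\mathbf S,i}$, with coefficient norm at most $b(1+2s^2k/\pi)^{1/2}$. By the definition of $B_S$,

$$\mathbb E[\hat\theta_{\mathbf S}]\ge\mathbb E[g]-s\bar B(1+2s^2k/\pi)^{1/2},\qquad\mathbb E[g]=\tfrac12sb\sqrt{2k/\pi}.$$

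The same argument gives the same lower bound for $-\mathbb E[\hat\theta_{\mathbf S^c}]$. Adding the two proves the inequality on average over $\omega$, and hence for some $\omega$.

The OLS weights are linear in $p_{S,i}$ and have $B_S=0$. The minimax weights therefore satisfy $B_S^2\le\sigma^2\sum_i(w^{LS}_{S,i})^2$. The right side has expectation $\sigma^2s^2\{1+|S|/(n-|S|-3)\}$. □

### Proof of Proposition 5.1

Let $\mathcal E:=\max_S\|\hat\beta(S)-\beta(S)\|$. It is independent of $Z$, and $\mathbb E\mathcal E\to0$ by Lemma C.1.

*Statement (i).* Since $\beta(S)$ is a $\Sigma$-orthogonal projection of $\beta$, we have $\|\beta(S)-\beta/2\|_\Sigma=\|\beta\|_\Sigma/2\le b/2$. Given $\mathbf W$, the variables $A_S-\beta'Z/2$ are thus centered normal on $\mathcal P_0$, with standard deviations at most $b/2+\sqrt\kappa\,\mathcal E$. The expected maximum of $M$ such variables is at most $(b/2+\sqrt\kappa\,\mathcal E)\sqrt{2\log M}$. The same holds for their negatives.

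*Statement (ii).* Here $\beta(S)=\beta_S$, so the range of $A_S$ is at most $\sum_j|\beta_jZ_j|+2\mathcal E\|Z\|$. This has expectation at most $b\sqrt{2k/\pi}+o(\sqrt k)$. Proposition 4.1 gives the lower bound. □

### Proof of Theorem 5.1

Apply Lemma B.1 with $m=1/t_0$ and $f=\varpi e^{-1-m^2/2}$. Then $f\to1/e$ and $\Lambda=(1+o(1))\kappa^{-2}L_k$. Since $P^*$ is the mixture of the laws $Q_S$ and $\psi$ is nondecreasing,

$$\mathbb E_{P^*}\psi\big(\min_S\hat\theta_S\big)\le\sum_S\Pr(\mathbf S=S)\,\mathbb E_{Q_S}\psi(\hat\theta_S)\le R(\hat\theta)+o(\Lambda). \tag{A.3}$$

Negating $(X,Y)$ preserves $P^*$ and $\mathcal P$, and negates each $\theta_S$. So the local family $-\hat\theta_S(-Y,T,-X_S)$ has the same value of $R$. Applying (A.3) to it gives $\mathbb E_{P^*}\psi(-\max_S\hat\theta_S)\le R(\hat\theta)+o(\Lambda)$.

For all $y_1\le y_2$,

$$(y_2-y_1)/s\ge2\Lambda-\psi(y_1)-\psi(-y_2). \tag{A.4}$$

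Indeed, if either value of $\psi$ equals $2\Lambda$, the right side is nonpositive. Otherwise $y_1/s\le\psi(y_1)-\Lambda$ and $y_2/s\ge\Lambda-\psi(-y_2)$. Taking $y_1=\min_S\hat\theta_S$ and $y_2=\max_S\hat\theta_S$ yields $\Delta\ge2\Lambda-2R-o(\Lambda)$. □

### Proof of Theorem 5.2

**Step 1: concentration.** By Lemma C.1, $\Gamma:=\|c\|+\max_S\|\hat g(S)-c_S\|$ is tame. The event $\mathcal G:=\{\max_j|\hat\varsigma_j-1|\le t^{-3}\}$ fails with probability at most $2k\exp(-\nu t^{-6}/8)$, so its complement is negligible.

Condition on a value of $\mathbf W$ in $\mathcal G$. Then $z$ is normal with mean $\bar z_j:=\mu_j/\hat\varsigma_j$. For large $k$, its standard deviations are within $2t^{-3}$ of one and its covariance matrix has norm at most $2\kappa$. As functions of $z$, $F_S$ is $1$-Lipschitz and $F_S^\pm$ is $\sqrt{\bar c}$-Lipschitz.

A $C$-Lipschitz function of a standard normal vector has variance at most $C^2$. It deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2C^2)}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6). Thus, for each $S$, outside a negligible event,

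$$\big|F_S-\mathbb E[F_S^2\mid\mathbf W]^{1/2}\big|\le\log k,\qquad\big|F_S^\pm-\mathbb E[(F_S^\pm)^2\mid\mathbf W]^{1/2}\big|\le\sqrt{\bar c}\,\log k. \tag{A.5}$$

**Step 2: truncation is rare for each $S$.** For large $k$, Lemma C.2(ii) and (iii) give, on $\mathcal G$,

$$\mathbb E[F_S^2\mid\mathbf W]\ge\bar p\,\|\bar z_S\|^2,\qquad\mathbb E[(F_S^\pm)^2\mid\mathbf W]\ge\pm\frac{2e\bar p}{(1+\eta)t}\,c_{S\cap J}'\bar z.$$

So (A.5) implies $\rho_S\ge\|\bar z_S\|$ and $u_S^\pm\ge\pm c_{S\cap J}'\bar z$. Now decompose

$$A_S=c_{S\cap J}'\bar z+c_{S\setminus J}'z+(\hat g(S)-c_S)'\bar z+(\hat g(S)-c_{S\setminus J})'(z-\bar z).$$

On $\mathcal G$, the last term is conditionally centered normal with standard deviation at most $\sqrt{2\kappa}\,\Gamma$. It exceeds $k^{1/4}$ in absolute value only on a negligible event. By (4.1), the event $\{\tilde A_S\ne A_S\}$ is negligible.

**Step 3: accuracy.** Since $y\le1+y^2$, every sample satisfies

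$$\pm c_{S\cap J}'z\le(t+1)\sqrt k\,\|c\|+(F_S^\pm)^2,\qquad\|z_S\|\le t\sqrt k+F_S.$$

For large $k$, we also have $(F_S^\pm)^2\le u_S^\pm$ and $F_S\le\rho_S$. Hence $|\tilde A_S-A_S|\le(t+1)\sqrt k\,\Gamma$ always. Step 2 and the Cauchy–Schwarz inequality give $\mathbb E(\tilde A_S-A_S)^2\to0$, uniformly in $P$ and $S$. The thresholding in (4.2) moves $\tilde A_S$ by at most $r$. This proves both accuracy claims.

**Step 4: stability.** Let $P\in\mathcal P_0$, so that $\bar z=0$, and put $\bar A:=\max_S|\tilde A_S|$. We always have $\bar A\le\Gamma\|z\|$, and $\|z\|/\sqrt k$ is tame. Negligible events therefore contribute $o(1)$ to $\mathbb E\bar A$.

Both $\rho_S$ and $u_S^\pm$ increase with $S$, so we need (A.5) only for $S=[k]$. By Lemma C.2(i) and $\|c\|_1\le\sqrt k\|c\|$, on $\mathcal G$,

$$\mathbb E[F_{[k]}^2\mid\mathbf W]\le(4+o(1))\frac{k\bar p}{t^2},\qquad\mathbb E[(F_{[k]}^\pm)^2\mid\mathbf W]\le(2+o(1))\frac{\bar p\sqrt k\,\|c\|}{t^2}.$$

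Because $\bar p=k^{-1+\eta+o(1)}$, we have $\log^2k=o(k\bar p/t^2)$ and $\bar c\log^2k=o(\bar p\sqrt k/t^2)$. So, outside a negligible event,

$$\rho_{[k]}\le\frac{3\sqrt k}t,\qquad u_{[k]}^\pm\le\frac{(1+\eta)\sqrt k}{et}\big\{(1+o(1))\|c\|+o(1)\big\}.$$

On $\mathcal G$, we also have $\mathbb E[\sum_{j\notin J}|c_jz_j|\mid\mathbf W]\le\|c\|^2/\bar c$, and $1/\bar c=o(L_k)$. Substituting into (4.1),

$$\bar A\le\frac{1+\eta}{\sqrt{1-\eta}}\,\frac{\|c\|}b\,L_k+\frac{3\sqrt k}t\max_S\|\hat g(S)-c_S\|+\Xi,\qquad\mathbb E|\Xi|=o(L_k). \tag{A.6}$$

The range of $\hat\theta^{TR}$ is at most $2s(\bar A-r)_+$. Since $\Gamma$ is tame, (A.6) gives $\Delta\lesssim L_k$. Under Assumption U, Lemma C.1 shows that $\mathbb E(\|c\|-b)_+\to0$ and $\mathbb E\max_S\|\hat g(S)-c_S\|\to0$. Then (A.6) gives the bound in statement (ii). □

### Proof of Theorem 5.3

Fix $\eta\in(0,1)$, and apply Lemma B.1 with $f=1/2$ and $km^2=2(1-\eta)\log M$. Its conditions hold for large $k$ because $mt_0\to0$. Here $\mathbf S$ is uniform, and $2\Lambda=\kappa^{-2}b\sqrt{2(1-\eta)\log M}$.

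Write $\mathcal M=(S_1,\dots,S_M)$ and $\bar Q:=M^{-1}\sum_lQ_{S_l}$. For every local family,

$$\mathbb E_{P^*}\psi\big(\min_{S\in\mathcal M}\hat\theta_S\big)\le R_{\mathcal M}(\hat\theta)+\frac1M\sum_ld_{S_l}+2\Lambda\,\mathrm{TV}(\bar Q,P^*).$$

The last two terms do not depend on the family. By Lemmas B.1 and B.2, their expectation over $\mathcal M$ is $o(\Lambda)$. Markov's inequality, the negation argument and (A.4) give $\Delta_{\mathcal M}+2R_{\mathcal M}\ge(2-o(1))\Lambda$ with probability approaching one. Finally, let $\eta\to0$ slowly. □

### Proof of Theorem 5.4

Put $x_r:=\log(\sqrt k/r^2)\to\infty$, so that $K_k(r)=b(4kx_r)^{1/4}$.

**Proof of statement (i).** Fix $\eta\in(0,1)$. Define $m>0$ by $km^4/4=(1-\eta)x_r$, and set

$$\Lambda':=\kappa^{-2}bm\sqrt k=(1-\eta)^{1/4}\kappa^{-2}K_k(r).$$

For $\omega\in\{\pm1\}^k$, let $P_\omega$ differ from $P^*$ only in having $\delta=s\kappa^{-1/2}m\omega$. Then $\|\delta\|\to0$, so $P_\omega\in\mathcal P$ for large $n$. With $S:=\{j:\omega_j=1\}$, (3.2) and (A.1) give

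$$(\theta_{S^c}-\theta_S)/s=\kappa^{-1/2}m\{\mathbf 1'\beta^*(S)+\mathbf 1'\beta^*(S^c)\}\ge\Lambda'.$$

Let $E$ be the event that the range of the estimates is at most $(1-\eta)s\Lambda'$. On $E$, the absolute errors of $\hat\theta_S$ and $\hat\theta_{S^c}$ sum to at least $\eta s\Lambda'$. Therefore, uniformly in $\omega$,

$$P_\omega(E)\le4R(\hat\theta)^2/(\eta\Lambda')^2\lesssim r^2/\sqrt k=e^{-x_r}.$$

The law $P_\omega$ is obtained by giving $\xi$ in (A.2) the mean $m\omega$. The uniform mixture over $\omega$ thus has likelihood ratio $\ell=\prod_je^{-m^2/2}\cosh(m\xi_j)$.

We use $\max(0,y^2/2-y^4/12)\le\log\cosh y\le y^2/2$. Under $P^*$, it shows that $\log\ell$ has mean at least $-km^4/4$ and variance at most $3km^4/4$. By Chebyshev's inequality, $\log\ell\ge-(1-\eta/2)x_r$ with probability approaching one. Consequently,

$$P^*(E)\le o(1)+e^{(1-\eta/2)x_r}\,2^{-k}\sum_\omega P_\omega(E)\to0.$$

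Hence $\Delta\ge(1-\eta-o(1))\Lambda'$, and $\eta$ is arbitrary.

**Proof of statement (ii).** Let $v_S:=\hat\beta(S)-\hat\beta/2$. The distance from $\hat\theta^{LS}_S$ to the center of (4.3) is $s|v_S'Z|$. Since $\hat\beta(S)$ is a $\hat\Sigma$-orthogonal projection of $\hat\beta$, we have $\|v_S\|_{\hat\Sigma}=\hat b/2$. Define

$$Z_0:=Z-\mu,\quad H_0:=Z_0'\hat\Sigma^{-1}Z_0,\quad\varrho:=\|\mu\|_{\hat\Sigma^{-1}},\quad g_1:=\mu'\hat\Sigma^{-1}Z_0/\varrho,\quad g_2:=2v_S'Z_0/\hat b,$$

with $g_1:=0$ if $\mu=0$. Given $\mathbf W$, both $g_1$ and $g_2$ are centered normal with variance at most $\kappa\|\hat\Sigma^{-1}\|$. By Lemma C.1, they and $\hat b$ are tame.

We have $|v_S'Z|\le\frac12\hat b(\varrho+|g_2|)$. The identity $(\varrho+g_1)^2=H-H_0+g_1^2$ gives

$$\varrho\le(H-\underline H)_+^{1/2}+(\underline H-H_0)_+^{1/2}+2|g_1|.$$

It follows that

$$|\hat\theta_S^{EB}-\hat\theta_S^{LS}|\le\tfrac12s\hat b\Big\{(\underline H-H_0)_+^{1/2}+\big(2|g_1|+|g_2|-k^{1/8}\big)_+\Big\}. \tag{A.7}$$

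The second term in braces contributes $o(s^2)$ to the mean square, by tameness. For the first, $H_0$ has Hotelling's distribution $\nu\chi_k^2/\chi^2_{\nu'}$, with independent chi-squares. In this representation,

$$H_0-\frac{\nu k}{\nu'}=\frac{\nu}{\chi^2_{\nu'}}\Big\{(\chi_k^2-k)-k\Big(\frac{\chi^2_{\nu'}}{\nu'}-1\Big)\Big\},$$

so $(H_0-\nu k/\nu')/\sqrt k$ is tame.

Each of the events $\chi_k^2\le k-2\sqrt{kx}$ and $\chi^2_{\nu'}\ge\nu'+2\sqrt{\nu'x}+2x$ has probability at most $e^{-x}$ (Laurent and Massart, 2000, Lemma 1). Since $x/\nu'\to0$, this gives $\Pr(H_0<\underline H)\le2e^{-x}$ for large $n$. Recall that $x=(1+\eta)x_r$ and $\underline H\le\nu k/\nu'$. Hölder's inequality with a large fixed exponent yields

$$\mathbb E[\hat b^2(\underline H-H_0)_+]\lesssim\sqrt k\,e^{-(1+\eta/2)x_r}=o(r^2).$$

Together with (A.7), this proves the accuracy claim.

The range of $\hat\theta^{EB}$ is at most $s\hat b\hat\rho$. On $\mathcal P_0$ we have $H=H_0$, so

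$$\hat\rho\le\Big\{\frac\nu{\nu'}\Big(2\sqrt{kx}+3k\sqrt{x/\nu'}\Big)\Big\}^{1/2}+|H_0-\nu k/\nu'|^{1/2}+k^{1/8}.$$

The last two terms contribute $O(k^{1/4})=o(K_k(r))$ to $\mathbb E[\hat b\hat\rho]$. The first is $O((kx)^{1/4})$. If $k/n\to0$, it equals $(1+o(1))(4kx)^{1/4}$, and Lemma C.1 gives $\mathbb E\hat b\le b+o(1)$. □

## B Selection of controls

Throughout this section, Assumptions G and N hold. Let $t_0:=\sqrt{2\log k}$ and $\varpi:=1-2\bar\Phi(t_0)$, so that $k(1-\varpi)\to0$.

**Lemma B.1.** *Let $m\in(0,1/t_0]$ and $f\in[1/4,1/2]$ be sequences with $fe^{mt_0+m^2/2}\le\varpi$. Under $P^*$, form $\mathbf S$ by including each $j$ independently with probability $q(\xi_j)$, where*

$$q(y):=f\varpi^{-1}e^{my-m^2/2}\,\mathbf 1\{|y-m|\le t_0\}.$$

*Let $Q_S$ be the law of the data given $\mathbf S=S$. Put*

$$\Lambda:=\kappa^{-2}bfm\sqrt k,\qquad\psi(y):=\min\{(y/s+\Lambda)_+,2\Lambda\}.$$

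*There are numbers $d_S\ge0$, with $\mathbb E\,d_{\mathbf S}=o(\Lambda)$, such that the following holds for large $n$. If $\hat\theta_S$ uses only the controls in $S$ and has root MSE at most $sR$ on $\mathcal P$, then $\mathbb E_{Q_S}\psi(\hat\theta_S)\le R+d_S$.*

*Proof.* **Step 1: the conditional law.** The condition on $f$ ensures $q\le1$. Also $\mathbb Eq(\xi_j)=f$ and $\mathbb E[\xi_jq(\xi_j)]=fm$. Given $\mathbf S=S$, the $\xi_j$ are independent. For $j\in S$, the law of $\xi_j$ is $N(m,1)$ conditioned on $[m-t_0,m+t_0]$. For $j\notin S$, it has density $\phi_{\rm out}:=\phi(1-q)/(1-f)$, where $\phi$ is the standard normal density. Its mean is $-m'$, with $m':=fm/(1-f)$.

We have $\phi_{\rm out}\le2\phi$ and $\phi_{\rm out}\to\phi$ pointwise. Dominated convergence gives weak convergence and convergence of second moments. Since $m'\to0$, the quadratic Wasserstein distance $w_k$ between $\phi_{\rm out}$ and $N(-m',1)$ tends to zero.

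**Step 2: a confounded study that looks the same.** Let $P_S$ differ from $P^*$ only in having

$$\delta=s\kappa^{-1/2}m\mathbf 1_S,\qquad\tau=-s\kappa^{-1/2}m'\,\mathbf 1_{S^c}'\beta^*.$$

As $\|\delta\|^2\le s^2k/t_0^2\to0$, we have $P_S\in\mathcal P$ for large $n$. By (3.3), the law of $(Z_S,D)$ under $P_S$ is obtained from that under $Q_S$ by replacing $\xi$ with $\bar\xi\sim N(m\mathbf 1_S-m'\mathbf 1_{S^c},I)$.

Couple $\xi$ and $\bar\xi$ independently across coordinates. For $j\in S$, make them equal with probability $\varpi$. For $j\notin S$, make $\mathbb E(\xi_j-\bar\xi_j)^2=w_k^2$. The latter differences are independent and centered, so

$$\mathbb E\Big|\kappa^{-1/2}\sum_{j\notin S}\beta_j^*(\xi_j-\bar\xi_j)\Big|\le bw_k.$$

The noise $\sigma\zeta$ in $D$ absorbs this discrepancy, because $\mathrm{TV}(N(y,\sigma^2),N(y',\sigma^2))\le|y-y'|/\sigma$. The other two data blocks are independent of the contrasts and have the same law under $Q_S$ and $P_S$. The two laws of $(Y,T,X_S)$ are therefore within total variation distance

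$$\epsilon_k:=k(1-\varpi)+bw_k/\sigma\to0.$$

**Step 3: its target.** By (3.2) and (A.1),

$$\frac{\theta_S(P_S)}s\le\frac{\kappa^{-1/2}m}{1-f}\sum_j\beta_j^*\big(\mathbf 1\{j\in S\}-f\big)-\frac{\kappa^{-2}bm|S|}{\sqrt k}.$$

The indicators $\mathbf 1\{j\in\mathbf S\}$ are independent Bernoulli$(f)$ variables. At $S=\mathbf S$, the right side thus has mean $-\Lambda$ and standard deviation $O(m)=o(\Lambda)$. Hence $\mathbb E\,\psi(\theta_{\mathbf S}(P_{\mathbf S}))=o(\Lambda)$.

Finally, $\psi$ is $1/s$-Lipschitz with values in $[0,2\Lambda]$. So

$$\mathbb E_{Q_S}\psi(\hat\theta_S)\le\mathbb E_{P_S}\psi(\hat\theta_S)+2\Lambda\epsilon_k\le R+\psi(\theta_S(P_S))+2\Lambda\epsilon_k.$$

Take $d_S$ to be the sum of the last two terms. □

**Lemma B.2.** *In Lemma B.1, let $f=1/2$ and $km^2=2(1-\eta)\log M$, where $\eta\in(0,1)$ is fixed, $M\to\infty$ and $\log M=o(k/\log k)$. If $S_1,\dots,S_M$ are independent and uniform, then $\mathbb E\,\mathrm{TV}(M^{-1}\sum_lQ_{S_l},P^*)\to0$.*

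*Proof.* Let $y_j:=2q(\xi_j)-1$. Let $\omega_j(S)$ equal $1$ for $j\in S$ and $-1$ otherwise. The law of $\xi$ given $\mathbf S=S$ has likelihood ratio $\ell(S,\xi)=\prod_j\{1+\omega_j(S)y_j\}$ with respect to $N(0,I)$.

Since $mt_0\to0$, all $|\xi_j-m|$ are at most $t_0$ with probability approaching one. On that event, uniformly in $j$, we have $y_j=o(1)$ and $y_j=(1+o(1))(m\xi_j+o(m))$. Thus $\sum_jy_j^2=(1+o_p(1))km^2$.

Given $\xi$, the sum $\sum_j\omega_j(\mathbf S)y_j$ has mean $\sum_jy_j^2$ and variance at most $\sum_jy_j^2$. Since $km^2\to\infty$, a second-order expansion of the logarithm gives

$$\log\ell(\mathbf S,\xi)=\big(\tfrac12+o_p(1)\big)km^2=(1-\eta+o_p(1))\log M.$$

Now take $\xi$ independent of the $S_l$, and split $\ell$ at $C:=M^{1-\eta/2}$. For each $\xi$, the mean of $\ell(S_l,\xi)$ is one. The average of the terms $\ell\,\mathbf 1\{\ell\le C\}$ therefore has conditional variance at most $C/M$. Each term $\ell\,\mathbf 1\{\ell>C\}$ has mean $\Pr\{\ell(\mathbf S,\xi)>C\}$. Consequently,

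$$\mathbb E\Big|\frac1M\sum_l\ell(S_l,\xi)-1\Big|\le M^{-\eta/4}+2\Pr\{\ell(\mathbf S,\xi)>C\}\to0.$$

The data have the same conditional law given $\xi$ under $P^*$ and under every $Q_S$, so the claim follows. □

## C Additional technical results

**Lemma C.1.** *Under Assumptions G and N, $\|\hat\Sigma^{-1}\|$ is tame. So is $\sqrt{n/k}$ times each of*

$$\|\hat\Sigma-\Sigma\|,\qquad\max_S\|\hat\beta(S)-\beta(S)\|,\qquad\max_S\|\hat g(S)-\beta(S)\|,\qquad\|c-\Sigma\beta\|.$$

*Proof.* Let $\Omega$ be the covariance matrix of a row of $\mathbf W$, and let $\hat\Omega:=\mathbf W'\mathbf W/\nu$. Then $\|\Omega\|=O(1)$. For $d\le\nu$, the singular values of a $\nu\times d$ standard Gaussian matrix lie within $\sqrt d+y$ of $\sqrt\nu$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\sqrt{n/k}\,\|\hat\Omega-\Omega\|$ is tame.

For $y\ge1$ and $\nu-k\ge4$, the least singular value of a $\nu\times k$ standard Gaussian matrix is at most $\nu'/(ey\sqrt\nu)$ with probability at most $y^{-\nu'}$ (Halko et al., 2011, Proposition 10.4). Since $\nu'\ge c_0n-1$, it follows that $\|\hat\Sigma^{-1}\|$ is tame.

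Next, $\hat\beta(S)-\beta(S)=\hat\Sigma_{SS}^{-1}\{\hat\Sigma_{SY}-\hat\Sigma_{SS}\beta(S)\}$. The population version of the term in braces is zero, and $\|\beta(S)\|^2\le\kappa b^2$. Therefore

$$\max_S\|\hat\beta(S)-\beta(S)\|\le(1+\kappa b^2)^{1/2}\,\|\hat\Sigma^{-1}\|\,\|\hat\Omega-\Omega\|.$$

The claims for $\hat g$ and $c$ follow from $|\hat\varsigma_j-1|\le\|\hat\Omega-\Omega\|$ and $\hat\varsigma_j^{-2}\le\|\hat\Sigma^{-1}\|$. □

**Lemma C.2.** *Let $t\to\infty$, $\bar p=\bar\Phi(t)$ and $h(u):=\mathbb E(\varsigma\zeta+u-t)_+^2$, where $\zeta\sim N(0,1)$. Uniformly in $|\varsigma-1|\le2t^{-3}$ and $u\in\mathbb R$:*

*(i) $h(0)=(2+o(1))\,\bar p/t^2$;*

*(ii) $h(u)+h(-u)\ge(2-o(1))\,\bar p\,u^2$;*

*(iii) $h(u)\ge(2e-o(1))\,\bar p\,u_+/t$.*

*Proof.* Since $\bar\Phi(t/\varsigma)/\bar p\to1$ uniformly, rescaling reduces the claims to $\varsigma=1$. As $y\to\infty$,

$$\mathbb E(\zeta-y)_+\sim\bar\Phi(y)/y,\qquad\mathbb E(\zeta-y)_+^2\sim2\bar\Phi(y)/y^2.$$

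The second relation is statement (i).

The function $h(u)+h(-u)$ is even and nonnegative. Its second derivative is $2\Pr(|\zeta+u|>t)\ge4\bar p$. This gives statement (ii).

For statement (iii), note that $\bar\Phi(t-1/t)\sim e\bar p$. Hence $h(1/t)\sim2e\bar p/t^2$ and $h'(1/t)\sim2e\bar p/t$. The tangent to the convex function $h$ at $1/t$ therefore has intercept $o(h(0))$. For $u\ge0$ we have $h(0)\le h(u)$, so $h(u)\ge h'(1/t)u-o(1)h(u)$. Rearranging completes the proof. □

## References

Armstrong, T. B., Kline, P., and Sun, L. (2025). Adapting to misspecification. *Econometrica*, 93.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86(2):655–683.

Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics*, 41(2):802–837.

Bickel, P. J. (1984). Parametric robustness: Small biases can be worthwhile. *Annals of Statistics*, 12(3):864–879.

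Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24(6):2524–2535.

Chakraborty, A., Luo, Y., and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

Chamberlain, G. and Leamer, E. E. (1976). Matrix weighted averages and posterior bounds. *Journal of the Royal Statistical Society, Series B*, 38(1):73–84.

Coker, B., Rudin, C., and King, G. (2021). A theory of statistical inference for ensuring the robustness of scientific results. *Management Science*, 67(10).

Cuff, P. (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59(11):7071–7096.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366.

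Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1):238–270.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *Journal of the American Statistical Association*, 66:807–815.

Ferraz, C. and Finan, F. (2011). Electoral accountability and corruption: Evidence from the audits of local governments. *American Economic Review*, 101(4):1274–1311.

Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, 53(2):217–288.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338.

Leamer, E. E. (1983). Let's take the con out of econometrics. *American Economic Review*, 73(1):31–43.

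Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17(3):1001–1008.

Lu, X. and Ding, P. (2025). Rerandomization for covariate balance mitigates p-hacking caused by strategically selecting covariates in regression adjustment. arXiv:2505.01137.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Oster, E. (2019). Unobservable selection and coefficient stability: Theory and evidence. *Journal of Business & Economic Statistics*, 37(2):187–204.

Pham, P. (2016). *Just How Easy Is It to Cheat a Linear Regression?* Master's thesis, University of Pennsylvania.

Qiu, C. (2022). Approximate minimax estimation of average regression functionals. Working paper, Cornell University.

Simonsohn, U., Simmons, J. P., and Nelson, L. D. (2020). Specification curve analysis. *Nature Human Behaviour*, 4:1208–1214.

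Spiess, J. (2018). Optimal estimation when researcher and social preferences are misaligned. Working paper.

Tsao, D., Perry, R., and Cinelli, C. (2024). On the minimum strength of (unobserved) covariates to overturn an insignificant result. arXiv:2408.13901.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179.
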